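# Federated Learning Contracts Under a Round Deadline: Optimal Deterministic Menus and the Exact Price of the One-Dimensional Reduction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Contracts for differentially private federated learning can be designed by merging a data owner's computation, communication, and privacy costs into one marginal cost. However, the round deadline that determines the communication cost also limits how much data a device can process, and this limit is private. We study what the limit does to the one-dimensional (1-D) reduction, for deterministic contracts and arbitrary finite type distributions. We show that it suffices to attach a cost cutoff to each data size, with no constraint linking the cutoffs. This gives an optimal contract in $O(n^3L)$ arithmetic operations for $n$ admissible sizes and $L$ marginal costs. We then compare the best 1-D contract with the optimum in terms of expected net reward plus accuracy loss, assuming positive marginal costs and real-valued sizes. When the loss is inversely proportional to the data size $D$, we find the exact worst-case ratio for every set of device speeds. It is the golden ratio for any two speeds, and its supremum for $m$ speeds is $(1+\sqrt{4m-3})/2$. This loss is critical. For a loss proportional to $D^{-\beta}$, the ratio is bounded independently of the speeds if $0<\beta<1$, and is unbounded with only two types if $\beta>1$.**

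***Index Terms*—Approximation ratio, deadline, federated learning, multidimensional contract, private capacity.**

## I. Introduction

In federated learning, a model owner relies on devices that it does not control. Their owners spend energy and accept privacy risk, so they must be paid, and they know their costs better than the model owner does. Wu *et al.* [1] address this problem for differentially private federated learning (DPFL) with a 3-D contract. Each data owner has private computation, communication, and privacy types, and chooses from a menu of data sizes and rewards. The three types enter the utility only through one marginal cost. Sorting by that cost makes the design problem 1-D.

The communication cost in [1] has an unusual feature: it decreases with the data size. A device transmits during whatever part of the round remains after local training, so more training means less transmission. Once training fills the round, the device cannot accept a larger item at any reward. The communication type is therefore also a private *capacity*, which the contract problem in [1] does not impose.

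This raises a natural question. *How much does the 1-D reduction lose once the deadline is enforced, and what should replace it?*

There are two difficulties. First, the types that a data owner can imitate depend on the sizes offered, so the design problem is not convex. Second, the deadline can help the model owner. An item slightly too large for slow devices can carry a generous reward without raising what those devices must be paid. The best menu may thus ask for more data from a costlier owner.

Our contributions, all for deterministic contracts and finitely many types, are the following.

1) We show that it suffices to consider *cutoff rules*, in which each device takes the largest item that it can finish and whose cutoff is at least its marginal cost. The rewards are sums of range maxima of the cutoffs.
2) For a finite set of admissible sizes, we compute an optimal contract in time polynomial in the numbers of sizes and types. No independence or regularity assumption is needed.
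3) For positive marginal costs, real sizes, and the $1/D$ accuracy loss of [1], we determine the exact worst-case cost ratio of 1-D contracts for every set of capacities. In the same setting, we show that the exponent $1$ separates bounded from unbounded ratios.

Section II reviews earlier work, and Section III states the model. Section IV derives the optimal contract, and Section V analyzes the 1-D reduction. Section VI evaluates the results on the device parameters of [1], and Section VII concludes. Longer proofs are in the appendices.

## II. Related Works

### A. Multidimensional Contracts in Networks

The reduction in [1] follows Xiong *et al.* [2], who order multidimensional types by a marginal cost. Lim *et al.* [3] use this approach for UAV-based federated learning. Ding *et al.* [4] consider private training costs and communication delays, and also rank users by a single criterion. We study a setting in which ranking by marginal cost is insufficient, and we measure the resulting loss.

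### B. Screening With Private Capacities

The closest models are those of Malakhov and Vohra [5] and Iyengar and Kumar [6], where a unit value or cost and a capacity are both private. Their optimal mechanisms assume that capacity cannot be overstated and that virtual values or costs are monotone in both coordinates. Fiat *et al.* [7] need no distributional assumption for the related FedEx problem, but they use lotteries, and the relevant misreports are fixed in advance. Devanur *et al.* [8] allow a buyer to overstate demand and discard the excess. They compute optimal prices when the conditional revenue curves are concave.

In our problem, a device can overstate its speed exactly when it can finish the resulting item. This resembles the affordability constraint of Che and Gale [9]. We solve the deterministic problem for every finite joint distribution. We know of no earlier polynomial-time algorithm at this generality, and of no earlier version of the ratios in Section V.

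Three standard ideas are used. Our integral reward formula is the envelope formula [10]. Summing the objective over marginal units is the demand-profile method [11]. Splitting an interval at its maximum is the Cartesian-tree recursion [12], whose use for range-extremum objectives is folklore (for example, in the Polish Olympiad in Informatics task "Car Washes").

## III. DPFL Contracts Under a Round Deadline

### A. Data Owner and Model Owner Modeling

In [1, eq. (11)], a data owner who trains on $D$ samples for a reward $\bar R$ has utility

$$\bar R-\theta D-(\zeta-\tau D)-\rho D. \tag{1}$$

Here $\theta,\tau,\rho>0$ are the private computation, communication, and privacy types, and $\zeta>0$ is a common constant. By [1, eq. (10)], $\zeta-\tau D$ is proportional to the time left in the round after training. The device can therefore finish only if

$$D\le K:=\zeta/\tau. \tag{2}$$

We call $K$ its capacity. Reserving a fixed upload time would only rescale the capacities.

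Let $\alpha=\theta-\tau+\rho$ be the marginal cost, and let $R=\bar R-\zeta$ be the net reward, which we simply call the reward. The utility becomes $R-\alpha D$, and a type is a pair $(\alpha,K)$. Types follow an arbitrary finite distribution with smallest positive probability $p_{\min}$. There are $L$ distinct marginal costs, and the capacities lie in a set $\{K_1<\dots<K_m\}$.

Up to an additive constant and a positive factor, maximizing the model owner's utility [1, eq. (15)] means minimizing the *cost*

$$J=\mathbb E\,[R+\ell(D)], \tag{3}$$

where $\ell(D)=A/D$, with $A>0$, is the accuracy loss caused by the privacy noise. We also consider other loss functions $\ell$. As in [1], items are deterministic, an accepted item is carried out as specified, and all types must be served.

### B. Contract Conditions

*Definition 1 (Feasible Contract):* A contract assigns an item $(D,R)$ with $0<D\le K$ to each type $(\alpha,K)$. It is feasible if every type satisfies:

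1) individual rationality (IR): $R-\alpha D\ge0$;
2) incentive compatibility (IC): $R-\alpha D\ge R'-\alpha D'$ for every item $(D',R')$ of the contract with $D'\le K$.

*Definition 2 (1-D Contract):* A feasible contract is 1-D if its items lie on the graph of a concave function on $[0,\infty)$ that is nonnegative at $0$.

This class covers the menus that the reduction can produce. Indeed, suppose that items $(D_j,R_j)$ satisfy IR and IC for marginal costs $\alpha_j$ when capacities are ignored. They then lie on the concave curve $\min_j\{R_j+\alpha_j(D-D_j)\}$, which is nonnegative at $0$. Definition 2 also lets the designer tune the curve to the joint distribution and add items for slow devices.

*Example 1:* Let $A=30$, and let the types $(1,2)$ and $(25,3)$ have probabilities $0.9$ and $0.1$. The respective items $(2,2)$ and $(3,75)$ form a feasible contract of cost $23.8$. Suppose instead that the sizes obey the order $D_2\le D_1$ required by [1, Th. 3]. Then $D_1\le2$, $R_2\ge25D_2$, and $R_1\ge D_1+24D_2$, so

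$$J\ge0.9\,(D_1+30/D_1)+24.1D_2+3/D_2\ge15.3+2\sqrt{72.3}>32.$$

Under a deadline, monotonicity in the marginal cost is thus neither necessary nor optimal.

## IV. Multidimensional Contract Design

In this section, the admissible sizes are $s_1<\dots<s_n$, where $0<s_1\le K_1$. The loss is any real function of the size, and marginal costs may have either sign. Put $s_0=0$ and $\Delta_x=s_x-s_{x-1}$. Let $y(K)$ be the number of admissible sizes not exceeding $K$.

### A. Feasibility of Contract

*Definition 3 (Cutoff Rule):* A cutoff rule $g$ attaches a number $g_j\in\mathbb R\cup\{-\infty\}$ to each size $s_j$. The size is offered if $g_j>-\infty$. Writing $G_{x,y}=\max_{x\le j\le y}g_j$, the assigned sizes and their rewards are

$$D_g(\alpha,K)=\max\{s_j\le K:\ g_j\ge\alpha\},\qquad R_g(s_y)=\sum_{x=1}^{y}\Delta_xG_{x,y}. \tag{4}$$

We set $D_g=0$ if no size qualifies, and $R_g(0)=0$. The rule is *complete* if $D_g>0$ for every type.

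*Lemma 1:* For any cutoff rule, $D=D_g(\alpha,K)$ maximizes $R_g(s)-\alpha s$ over $s=0$ and all offered sizes $s\le K$. Moreover,

$$R_g(D)=\sum_{x\le y(K)}\Delta_xG_{x,y(K)}\,\mathbf 1\{G_{x,y(K)}\ge\alpha\}, \tag{5}$$

where terms with a zero indicator vanish. If $\alpha>0$, then

$$R_g(D)=\int_0^\infty D_g(\max\{a,\alpha\},K)\,da. \tag{6}$$

*Proof:* Write $G_x=G_{x,y(K)}$ and $D=s_y$. Then $G_x\ge\alpha$ exactly when $x\le y$. For those $x$, we have $G_x=G_{x,y}$, because the cutoffs with indices in $(y,y(K)]$ are below $\alpha\le g_y$. This proves (5), and the utility is $\sum_{x\le y(K)}\Delta_x(G_x-\alpha)_+\ge0$.

An offered size $s_j\le K$ yields $\sum_{x\le j}\Delta_x(G_{x,j}-\alpha)$, which is no larger. Finally, integrating the identity $D_g(a,K)=\sum_{x\le y(K)}\Delta_x\mathbf 1\{G_x\ge a\}$ with $a$ replaced by $\max\{a,\alpha\}$ gives (6). ■

*Theorem 1 (Sufficiency of Cutoff Rules):* Every complete cutoff rule defines a feasible contract. Conversely, for every feasible contract with admissible sizes, there is a complete cutoff rule of no greater cost whose finite cutoffs are marginal costs of types.

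*Proof:* See Appendix A. ■

Theorem 1 removes all the IC constraints. Nonincreasing cutoffs give the familiar concave reward schedules. An increase in the cutoffs uses the deadline to keep slow devices away from a better-paid item.

### B. Optimal Contract

To enforce completeness, we charge an unserved type a loss $\ell(0)>2C/p_{\min}$, where $C=s_n\max|\alpha|+\max_{j\ge1}|\ell(s_j)|$. Consider rules whose finite cutoffs are marginal costs. Each served type has $|R+\ell(D)|\le C$, so complete rules cost at most $C$ and incomplete rules cost more.

By (5) and telescoping the loss,

$$J(g)=\ell(0)+\sum_{1\le x\le y\le n}\Pr[\alpha\le G_{x,y},\,y(K)=y]\,\big(\Delta_xG_{x,y}+\ell(s_x)-\ell(s_{x-1})\big). \tag{7}$$

Terms with $G_{x,y}=-\infty$ are zero.

Let $h_0=-\infty$, and let $h_1<\dots<h_L$ be the marginal costs. Define $W(i,j,l)$ as the minimum of the part of the sum in (7) with $i\le x\le y\le j$, over $g_i,\dots,g_j\in\{h_0,\dots,h_l\}$. It equals zero if $i>j$ or $l=0$.

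*Theorem 2 (Optimal Contract):* For $i\le j$ and $l\ge1$,

$$W(i,j,l)=\min\Big\{W(i,j,l-1),\ \min_{i\le t\le j}\big[W(i,t-1,l)+W(t+1,j,l)+w_{i,t,j,l}\big]\Big\}, \tag{8}$$

where

$$w_{i,t,j,l}=\Pr[\alpha\le h_l,\ t\le y(K)\le j]\,\big(h_l(s_t-s_{i-1})+\ell(s_t)-\ell(s_{i-1})\big).$$

The least cost of a feasible contract with admissible sizes is $\ell(0)+W(1,n,L)$. Once the distribution of $(\alpha,y(K))$ is tabulated, an optimal contract is found in $O(n^3L)$ arithmetic operations.

*Proof:* If no cutoff in $[i,j]$ equals $h_l$, we obtain the first term of (8). Otherwise, choose $t$ with $g_t=h_l$. Every subinterval containing $t$ has maximum $h_l$, and these subintervals contribute $w_{i,t,j,l}$ in total. Every other subinterval lies on one side of $t$, and the cutoffs on the two sides can be chosen independently. This proves (8).

There are $O(n^2L)$ states with $O(n)$ choices each, and prefix sums give each probability in constant time. Backtracking recovers a minimizer of (7). It is complete by the choice of $\ell(0)$, and optimal by Theorem 1. ■

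*Corollary 1 (Real Sizes):* Suppose that marginal costs are positive, $\ell(D)=A/D$, and all positive real sizes are allowed. For rational input and $\eta\in(0,1]$, a feasible contract within a factor $1+\eta$ of the infimum cost can be computed in time polynomial in the input length and $1/\eta$.

*Proof:* The single item $(K_1,h_LK_1)$ costs $U=h_LK_1+A/K_1$. A contract costing at most $U$ uses no size below $\underline s=p_{\min}A/U$. Form a grid from all capacities and all points $\underline s(1+\eta)^j\le K_m$, $j\ge0$.

Convert such a contract to a cutoff rule by Theorem 1. Round its sizes up to the grid, keeping the largest cutoff when sizes merge. No size crosses a capacity, so each $D_g(a,K_l)$ is simply rounded up. By (6), rewards grow by a factor of at most $1+\eta$, and losses do not grow. Now apply Theorem 2 to the grid, which has $O(m+\eta^{-1}\log(K_m/\underline s))$ points. ■

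## V. The Price of the One-Dimensional Reduction

Throughout this section, marginal costs are positive and sizes are arbitrary positive reals. Let $J^*$ and $J^{\rm 1D}$ be the infima of (3) over feasible contracts and over 1-D contracts, respectively.

### A. Constructing 1-D Contracts

*Lemma 2 (Truncation):* Let $d:(0,\infty)\to[0,\infty)$ be bounded, nonincreasing, eventually zero, and positive at the marginal cost of every type. Assign to $(\alpha,K)$ the size and reward

$$\min\{K,d(\alpha)\},\qquad\int_0^\infty\min\{K,d(\max\{a,\alpha\})\}\,da. \tag{9}$$

This is a 1-D contract.

*Proof:* The items lie on the concave curve $R(D)=\int_0^\infty\min\{D,d(a)\}\,da$, which has $R(0)=0$. We have

$$R(D)-\alpha D=\int_\alpha^\infty\min\{D,d(a)\}\,da-\int_0^\alpha(D-d(a))_+\,da.$$

This is nondecreasing for $D\le d(\alpha)$ and nonincreasing afterward. Hence $\min\{K,d(\alpha)\}$ maximizes it on $[0,K]$, which gives IC and IR. ■

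### B. Exact Worst-Case Ratio

For $m\ge2$, define

$$\chi=\max_{1\le i<m}\ \sum_{k=i}^{m-1}\frac{K_i}{K_k},\qquad\varphi=\frac{1+\sqrt{1+4\chi}}{2}. \tag{10}$$

The quantity $\chi\in[1,m-1]$ measures how closely the capacities are packed. Note that $\varphi(\varphi-1)=\chi$.

*Theorem 3 (Exact Price):* Let $\ell(D)=A/D$, and fix capacities $K_1<\dots<K_m$ with $m\ge2$. Over all finite type distributions with positive marginal costs and capacities in this set,

$$\sup\frac{J^{\rm 1D}}{J^*}=\varphi.$$

*Proof:* See Appendix B for the upper bound and Appendix C for the lower bound. ■

With two capacities, the ratio is $(1+\sqrt5)/2$, however close or far apart they are. With $m$ nearly equal capacities, it approaches $(1+\sqrt{4m-3})/2$. If successive capacities differ by a factor of at least two, it is below $2$ for every $m$. The reduction can therefore lose most when there are many slightly different device speeds.

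The upper bound holds type by type. We transform any complete cutoff rule into a 1-D contract that multiplies each type's $R+A/D$ by at most $\varphi$, without using the probabilities. The lower bound uses widely spread marginal costs that increase with speed.

### C. Criticality of the Accuracy Model

*Theorem 4 (Other Exponents):* Let $\ell(D)=AD^{-\beta}$, and let marginal costs be positive.

1) If $0<\beta<1$, then $J^{\rm 1D}\le\big(1+(1-\beta)^{-1/2}\big)J^*$ for every finite type distribution, whatever the capacities.
2) If $\beta>1$, then for any $K_1<K_2$, the ratio $J^{\rm 1D}/J^*$ is unbounded over two-type distributions with these capacities.

*Proof:* See Appendix D. ■

The noise calibration of [1] leads to $\beta=1$. Among power laws, this is the only exponent for which the worst-case ratio is finite for each number of speeds but grows without bound with that number.

## VI. Numerical Illustration

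The parameters in [1, Sec. VI] include a 6-s round, five local epochs, $10^7$ operations per sample, and eight operations per cycle. The clock frequencies 1100, 1150, 1200, and 1250 MHz then give capacities of 1056, 1104, 1152, and 1200 samples. Thus $\chi\approx2.873$ and $\varphi\approx2.27$. This is the worst case over distributions with positive marginal costs on these devices. It is not an estimate of the loss in the experiments of [1].

The deadline can also bind within the listed parameter ranges. Take the frequency 1100 MHz, the chip coefficient $10^{-28}$, and the unit privacy loss $0.01$. Then $\theta\approx0.01134$, $\tau\approx0.01705$, and $\rho=0.0002\epsilon$, where $\epsilon$ is the privacy budget. The marginal cost is negative for $\epsilon\le28$, so only the deadline keeps this device's efficient data size finite. Theorems 1 and 2 cover such types, whereas Section V does not.

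## VII. Conclusion

The round deadline in the DPFL cost model makes the communication type a private capacity. For deterministic contracts, cutoff rules describe the resulting problem and give an exact algorithm on any finite set of sizes. For positive marginal costs, real sizes, and the $1/D$ loss, the worst-case price of the 1-D reduction is exactly (10). Randomized items could test a device's speed by occasionally demanding its full capacity, and our results do not cover that larger class of mechanisms.

## Appendix A: Proof of Theorem 1

The first claim follows from Lemma 1.

For the converse, let each type choose again among the items that it can finish and that maximize its utility. It breaks ties first toward smaller $R+\ell(D)$ and then toward larger $D$. The contract stays feasible, and its cost does not increase. By IC, items of equal size have equal rewards. Write $R_y$ for the reward of an assigned size $s_y$.

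Let $g_y$ be the largest marginal cost assigned to $s_y$, or $-\infty$ if there is none.

*Sizes:* Suppose that $(\alpha,K)$ is assigned $s_y$, so that $g_y\ge\alpha$. Assume that $s_y<s_j\le K$ and $g_j\ge\alpha$ for some $j$. A type with marginal cost $g_j$ is assigned $s_j$, and both types can finish both items. IC gives

$$g_j(s_j-s_y)\le R_j-R_y\le\alpha(s_j-s_y).$$

Hence $g_j=\alpha$, and both items maximize the utility of both types. The tie rule ranks the two items in the same way for both types, a contradiction. Therefore $s_y=D_g(\alpha,K)$, and $g$ is complete.

*Rewards:* We prove $R_y\ge R_g(s_y)$ by induction over the assigned sizes. Let $x<y$ be the last index with $g_x\ge g_y$. If there is none, take $x=0$ and $R_0=0$. By (4),

$$R_g(s_y)=R_g(s_x)+g_y(s_y-s_x).$$

A type with marginal cost $g_y$ is assigned $s_y$ and can finish $s_x$. Its IC constraint, or its IR constraint if $x=0$, gives $R_y\ge R_x+g_y(s_y-s_x)\ge R_g(s_y)$. ■

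## Appendix B: Upper Bound in Theorem 3

### A. A Scalar Inequality

For $u>0$, define the nondecreasing function

$$\psi(u)=\min_{w\ge1}\Big\{u(w-1)+\frac1w\Big\}=\begin{cases}2\sqrt u-u,&u\le1,\\1,&u\ge1.\end{cases}$$

*Lemma 3:* For $z>1$, put $u_0=1/(4z^2)$ and

$$e(u)=\begin{cases}1,&0<u\le u_0,\\ \big(z+\psi(u)-\tfrac34\big)^{-1},&u_0<u\le z.\end{cases}$$

Then $e$ is nonincreasing, $0<e\le1$, and $\int_0^ze(u)\,du\le1$. Moreover,

$$\tfrac58zt+\frac1t\le z+\psi(u)\qquad\text{for }u_0<u\le z,\quad e(u)\le t\le1. \tag{11}$$

*Proof:* For $u>u_0$,

$$\psi(u)\ge\frac1z-\frac1{4z^2}\ge\frac3{4z}.$$

Since $z+3/(4z)\ge7/4$ for $z\ge1$, we obtain $0<e\le1$, and monotonicity follows. We also have

$$\psi(u)\ge1-\frac{3z}8,\qquad\psi(u)\ge\frac34-\frac z6. \tag{12}$$

The first bound holds because $3/(4z)+3z/8\ge2\sqrt{9/32}>1$. For the second,

$$\frac1z-\frac1{4z^2}+\frac z6-\frac34=\frac{2z^3-9z^2+12z-3}{12z^2},$$

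and the numerator has minimum $1$ on $[1,\infty)$, attained at $z=2$.

The first bound in (12) is (11) at $t=1$. The second gives $e(u)\le6/(5z)$, so $\tfrac58ze(u)\le\tfrac34$, which is (11) at $t=e(u)$. Convexity in $t$ covers the rest of the interval.

For the integral, write

$$\int_0^z(ze(u)-1)\,du=(z-1)u_0+\int_{u_0}^z\big(\tfrac34-\psi(u)\big)e(u)\,du.$$

The last integrand changes sign at $u=1/4$, and

$$\int_0^{1/4}\big(\tfrac34-\psi\big)\,du=\frac5{96},\qquad\int_{1/4}^z\big(\psi-\tfrac34\big)\,du=\frac{13}{96}+\frac{z-1}4.$$

Using $(z+\tfrac14)^{-1}\le e\le6/(5z)$ on $(u_0,z]$, we obtain

$$\int_0^z(ze-1)\,du\le\frac{z-1}{4z^2}+\frac1{16z}-\frac{\frac{13}{96}+\frac{z-1}4}{z+\frac14}\le\frac{25}{256}-\frac{13}{120}<0.$$

Here the first two terms sum to $(5z-4)/(16z^2)$, which is largest at $z=8/5$. The subtracted fraction increases with $z$ and equals $13/120$ at $z=1$. ■

### B. Transforming a Cutoff Rule

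Rescale money so that $A=1$. By Theorem 1, applied to the sizes used by a given contract, it suffices to transform a complete cutoff rule $g$ whose finite cutoffs are positive.

Put $K_0=0$, and call $(K_{k-1},K_k]$ block $k$. For $a>0$, let $B_k(a)$ be the largest size in block $k$ with cutoff at least $a$, or $0$ if there is none. Let $c_k$ be the largest finite cutoff in the block, or $0$ if there is none. Then $B_k(a)>K_{k-1}$ for $a\le c_k$, $B_k(a)=0$ for $a>c_k$, and

$$D_g(a,K_l)=\max_{k\le l}B_k(a).$$

We shrink the expensive items of each block. Set $d_1=B_1$. For $k\ge2$, write $\kappa=K_{k-1}$ and $z=\varphi\kappa^2c_k$. If $z\le1$, set $d_k=B_k$. If $z>1$, take $e$ and $u_0$ from Lemma 3 and set

$$d_k(a)=\begin{cases}\kappa\,e(\varphi\kappa^2a),&u_0<\varphi\kappa^2a\le z,\\B_k(a),&\text{otherwise.}\end{cases}$$

Each $d_k$ is nonincreasing, is positive on $(0,c_k]$, and satisfies $d_k\le B_k$. For $k\ge2$,

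$$\int_0^\infty\min\{K_{k-1},d_k(a)\}\,da\le\frac1{\varphi K_{k-1}}. \tag{13}$$

Indeed, the integral equals $z/(\varphi\kappa)$ if $z\le1$, and $(\varphi\kappa)^{-1}\int_0^ze$ otherwise. Apply Lemma 2 to $d=\max_kd_k$.

### C. Bounding the Cost of Each Type

Fix a type $(\alpha,K_l)$. Let $(D,R)$ be its item under $g$, with $D$ in block $k\le l$. Define

$$d^-=\max_{j\le l}d_j,\qquad q=d^-(\alpha),\qquad R^-=\int_0^\infty d^-(\max\{a,\alpha\})\,da.$$

Since $d^-\le D_g(\cdot,K_l)\le K_l$, the new size is at least $q>0$, and (6) gives $R^-\le R$. Also,

$$\min\{K_l,d\}\le d^-+\sum_{j>l}\min\{K_{j-1},d_j\}.$$

By (9), (13), and the monotonicity of each $d_j$, the new reward is at most

$$R^-+\frac1\varphi\sum_{j=l}^{m-1}\frac1{K_j}\le R^-+\frac{\chi}{\varphi K_l}\le R^-+\frac{\varphi-1}D.$$

The new cost of this type is therefore at most $\varphi(R+1/D)$, provided that

$$R^-+\frac1q\le\varphi R+\frac1D. \tag{14}$$

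If $d_k(\alpha)=B_k(\alpha)=D$, then $q=D$ and (14) is immediate.

Otherwise $k\ge2$. In the notation of block $k$, we have $z>1$ and $u:=\varphi\kappa^2\alpha\in(u_0,z]$. The functions $d_j$ with $k<j\le l$ vanish at $\alpha$, and those with $j<k$ are at most $\kappa$. Hence $t:=q/\kappa\in[e(u),1]$.

Put $T=\int_{c_k}^\infty D_g(a,K_l)\,da$. Splitting the reward integrals at $\alpha$ and $c_k$ gives

$$R^-\le c_kq+T,\qquad R\ge\alpha D+(c_k-\alpha)\kappa+T.$$

Since $\chi\ge1$, we have $1/\varphi<5/8$. With $w=D/\kappa\ge1$, the definition of $\psi$ and (11) yield

$$\begin{aligned}\varphi R+\frac1D-T&\ge\frac{z+u(w-1)+1/w}{\kappa}\ge\frac{z+\psi(u)}\kappa\\&\ge\frac{zt/\varphi+1/t}{\kappa}=c_kq+\frac1q.\end{aligned}$$

This proves (14). Taking expectations and then the infimum gives $J^{\rm 1D}\le\varphi J^*$. ■

## Appendix C: Lower Bound in Theorem 3

Again take $A=1$. Let $i$ attain the maximum in (10), and let $M$ be large. Use one type $(\alpha_k,K_k)$ with probability $p_k$ for each $k=i,\dots,m$, where

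$$\alpha_i=\frac1M,\qquad\alpha_k=M^{k-i},\quad p_k=\frac1{\varphi^2\alpha_kK_{k-1}^2}\quad(k>i).$$

The remaining probability $p_i$ tends to $1$ as $M\to\infty$. These types arise from (1) by choosing $\tau=\zeta/K_k$ and $\theta+\rho=\alpha_k+\tau$.

*A feasible contract:* Give type $i$ the size $K_i$, and give each type $k>i$ the size $K_{k-1}+1/M$. Pay each type $\alpha_k$ times its size. For large $M$, type $k$ can finish exactly the items with index at most $k$. Its own item gives zero utility and the others give negative utility. The contract is therefore feasible, and

$$\limsup_{M\to\infty}J^*\le\frac1{K_i}+\sum_{k>i}\frac1{\varphi^2K_{k-1}}=\frac{1+\chi/\varphi^2}{K_i}. \tag{15}$$

*Any 1-D contract:* Let its items be $(D_k,R_k)$. Suppose first that $D_k>K_i$ for some $k>i$. Concavity, nonnegativity at $0$, and IR give $R_i\ge(D_i/D_k)R_k\ge MD_i$. The cost is then at least $p_i(MD_i+1/D_i)\ge2p_i\sqrt M$, which tends to infinity.

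Otherwise, every type can finish every item. The utilities $U_k=R_k-\alpha_kD_k$ then satisfy $U_m\ge0$ and $U_{k-1}\ge U_k+(\alpha_k-\alpha_{k-1})D_k$. Thus

$$R_i\ge U_i\ge(1-1/M)\sum_{k>i}\alpha_kD_k.$$

It follows that

$$\begin{aligned}J&\ge\frac{p_i}{K_i}+\sum_{k>i}\Big[p_i(1-1/M)\alpha_kD_k+\frac{p_k}{D_k}\Big]\\&\ge\frac{p_i}{K_i}+2\sqrt{p_i(1-1/M)}\sum_{k>i}\frac1{\varphi K_{k-1}}.\end{aligned}$$

Hence $\liminf_{M\to\infty}J^{\rm 1D}\ge(1+2\chi/\varphi)/K_i$. Combining this with (15) and $\chi=\varphi(\varphi-1)$,

$$\liminf_{M\to\infty}\frac{J^{\rm 1D}}{J^*}\ge\frac{2\varphi-1}{(2\varphi-1)/\varphi}=\varphi.\qquad■$$

## Appendix D: Proof of Theorem 4

Take $A=1$.

*Case $0<\beta<1$:* Let $\lambda=(1-\beta)^{-1/2}$. As in Appendix B, start from a complete cutoff rule $g$ whose finite cutoffs are positive. For each offered size, put

$$\sigma_j=\min\{s_j,(\lambda s_jg_j)^{-1/\beta}\}.$$

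Apply Lemma 2 to $d(a)=\max\{\sigma_j:g_j\ge a\}$, where an empty maximum is $0$.

Let a type $(\alpha,K)$ have the item $(D,R)$ under $g$, with $D=s_y$. Its new size is at least $\sigma_y$. By (4), $R\ge s_yg_y$, so its new loss is at most $D^{-\beta}+\lambda R$.

Treating the sizes $s_j\le K$ and $s_j>K$ separately gives

$$\min\{K,d(a)\}\le D_g(a,K)+\min\{K,(\lambda Ka)^{-1/\beta}\}.$$

The last term is nonincreasing in $a$, and its integral over $(0,\infty)$ is

$$\frac{K^{-\beta}}{\lambda(1-\beta)}=\lambda K^{-\beta}\le\lambda D^{-\beta}.$$

By (6) and (9), the new reward is at most $R+\lambda D^{-\beta}$. The new cost of the type is thus at most $(1+\lambda)(R+D^{-\beta})$.

*Case $\beta>1$:* Take the types $(1/M,K_1)$ and $(M,K_2)$ with probabilities $1-1/M$ and $1/M$. For large $M$, the sizes $K_1$ and $K_1+1/M$, each paid at cost, form a feasible contract. Its cost tends to $K_1^{-\beta}+K_1$.

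Consider any 1-D contract. If $D_2>K_1$, then $R_1\ge MD_1$ as in Appendix C, so

$$J\ge\tfrac12\min_{D>0}\big(MD+D^{-\beta}\big)\to\infty.$$

If $D_2\le K_1$, then IC and IR give $R_1\ge(M-1/M)D_2$. For $M\ge2$, this implies

$$J\ge\min_{D>0}\Big(\frac{MD}4+\frac{D^{-\beta}}M\Big)=\Omega\big(M^{(\beta-1)/(\beta+1)}\big)\to\infty.\qquad■$$
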